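# A Universal Mechanism Attaining the Exact Privacy-Preserving Cramér–Rao Lower Bound for Dynamic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best asymptotic accuracy with which a dynamic system can be identified under a Fisher information privacy constraint, and proves that one mechanism attains it for all systems simultaneously. The systems are stationary and strongly mixing, and may be nonlinear, non-Gaussian and partially observed. A privacy-preserving information rate is shown to exist, and its inverse is shown to bound the mean squared error of every mechanism and estimator. An explicit online mechanism is then constructed from the privacy level alone. It satisfies the constraint at every time and for every data sequence. From its output, each system in the class can be identified as accurately as if the mechanism had been optimized for that system. The same limit and the same universality hold under Gaussian differential privacy. For linear Gaussian systems the limit is computed in closed form, and it shows that adding Gaussian noise to the data is strictly suboptimal whenever the noise spectrum depends on the parameter.

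## 1 Introduction

### 1.1 Background and Motivations

Sensitive measurements are often released before anyone has decided which models to fit to them. A smart meter record, for instance, may later be used to identify a thermal model, a load forecasting model and a fault model. A mechanism tuned to one task may be poor for the others, and a separate release for each task multiplies the privacy loss.

Ke, Wang and Zhang (2025) asked for the exact limit of identification accuracy over all stochastic obfuscation mechanisms. They require the Fisher information of the output $z$ about the data to satisfy $\mathcal I_z(y)\le S$ at every $y$, and they derive a Cramér–Rao lower bound (CRLB) for the static system $y=H\theta+w$. When $w$ is Gaussian, adding Gaussian noise to the data attains their bound. For other noises they match its rate, under a relaxed constraint, with a mechanism that computes the maximum likelihood estimate of the model.

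Two basic questions remain. The first is the value of the limit for a dynamic system, in which the parameter also governs the dependence between measurements. The second is how much the data owner must know to reach that limit. One would expect the best mechanism to depend on the model, the noise law and the unknown parameter. This paper answers the first question and shows that the best mechanism needs none of this knowledge.

The idea is visible in the lag-one correlation. Computing it from the perturbed data $y_k+d_k$ gives
$$\sum_k y_ky_{k+1}+\sum_k(y_kd_{k+1}+d_ky_{k+1})+\sum_k d_kd_{k+1}.$$
The last sum dominates the error under strong privacy, yet it is asymptotically unnecessary for privacy. The proposed mechanism removes the terms that are nonlinear in the noise from a growing, complete family of statistics at once.

### 1.2 Related Literature

Farokhi and Sandberg (2019) optimize additive noise with Fisher information as the privacy metric, and Le Ny and Pappas (2014) develop differential privacy for dynamic data. Smith (2008) constructs efficient private estimators in a regime where privacy is asymptotically free. Steinberger (2024) obtains exact efficiency bounds under local differential privacy, using mechanisms adapted to the model. For locally private Gaussian time series, Issartel and Roueff (2026) and Issartel, Ly and Roueff (2026) find minimax rates up to constants.

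Universally optimal mechanisms are rare. In an exact, finite-sample sense, one exists for a single counting query (Ghosh et al., 2012), but none exists for histograms or sums (Brenner and Nissim, 2014). The universality proved here is asymptotic and concerns a Euclidean privacy constraint.

Three works are closest to the lower bound below.

- Baudoin and Eldredge (2021), extending Luise and Savaré (2021), show that Markov kernels satisfying such a constraint contract the Hellinger–Kantorovich distance into the Hellinger distance.
- Jaffe et al. (2026) introduce the Hellinger–Kantorovich information matrix. They use it to characterize the trade-off between variance and sensitivity for independent samples, with estimators built from the model.
- Ng et al. (2016) derive a quantum limit for spectrum estimation that has the same form as the scalar case of Theorem 6.

The finite-horizon matrix (5) is, up to normalization, the matrix of Jaffe et al. applied to a whole trajectory, and no novelty is claimed for it. The main new results are the existence of its rate for dependent data and the attainment of that rate by a private, model-free mechanism.

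The constructions also borrow from smooth sensitivity (Nissim et al., 2007), moment estimation with characteristic functions (Hansen, 1982; Feuerverger, 1990), and the spirals of Nash (1954).

### 1.3 Main Contributions

i) A privacy-preserving information rate $\mathcal{PI}(\theta)$ is established for mixing dynamic systems. Its inverse bounds the accuracy of all mechanisms and estimators, including biased estimators and noncausal mechanisms (Theorems 1 and 2).

ii) One explicit online mechanism is exactly private and attains $\mathcal{PI}(\theta)^{-1}$ for every such system and every $\theta$ (Theorems 3 and 4). Thus there is asymptotically no trade-off between models, or between the components of a parameter.

iii) The same result holds under the stronger requirement of Gaussian differential privacy (Theorem 5).

iv) For multivariable linear Gaussian systems, $\mathcal{PI}(\theta)$ is computed explicitly, together with the loss of affine Gaussian mechanisms (Theorem 6).

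Section 2 states the problem and Section 3 gives the results. Section 4 contains examples, and Section 5 concludes.

*Notation.* The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms. Inequalities between symmetric matrices are in the semidefinite order. Gradients in $\theta$ are written $\partial$, gradients in the sensitive data $\nabla$, and gradients in $y_k$ alone $\nabla_k$. The squared Hellinger distance is $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

## 2 Problem Formulation

### 2.1 System Model and Privacy Mechanisms

A *system* is a family $\{\mathbb P_\theta:\theta\in\Theta\}$ of laws of a strictly stationary process $x_k=\operatorname{col}\{u_k,y_k\}$, $k\in\mathbb Z$. The set $\Theta\subset\mathbb R^n$ is compact and convex, with nonempty interior. The measurement $y_k\in\mathbb R^m$ is sensitive. The input $u_k\in\mathbb R^p$ is public and may be absent. A sensitive input, such as one generated by feedback, is included in $y_k$.

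Let $X_K$, $U_K$ and $Y_K$ stack the values at times $1,\dots,K$. Fix a privacy level $S>0$, and put $\bar S_K=I_K\otimes S$ and $|h|_S^2=h^\top\bar S_Kh$.

**Definition 1 (Admissible mechanism).** A Markov kernel $Q(\cdot\mid U_K,Y_K)$ is admissible if, for all $U,Y,Y'$,
$$d_H\big(Q(\cdot\mid U,Y),Q(\cdot\mid U,Y')\big)\le\tfrac12|Y-Y'|_S.\tag{1}$$

**Remark 1.** Condition (1) is the integrated form of $\mathcal I_z(Y_K)\le\bar S_K$. Indeed, $\frac14h^\top\mathcal I_z(Y)h$ is the squared $L^2$ speed of $\sqrt{p(\cdot\mid U,Y)}$ in the direction $h$. The two conditions are therefore equivalent whenever this map is continuous and piecewise $C^1$ in $L^2$. The output may contain $U_K$.

Let $\mathcal F_K$ be the space of bounded Borel functions of $X_K$ that are $C^1$ in $Y_K$ with bounded gradient, and let $\mathcal F=\bigcup_K\mathcal F_K$. Let $\alpha(r)$ be the supremum of $|\mathbb P_\theta(A\cap A')-\mathbb P_\theta(A)\mathbb P_\theta(A')|$ over $\theta\in\Theta$, $A\in\sigma(x_k,k\le0)$ and $A'\in\sigma(x_k,k\ge r)$.

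**Assumption 1.**

i) $\sum_{r\ge1}r\alpha(r)<\infty$.

ii) For each $K$ and $\theta$ there are functions $R\in\mathbb R^n$ and $V\in\mathbb R^{Km\times n}$ of $X_K$ such that, for all $f\in\mathcal F_K$,
$$\partial\,\mathbb E_\theta f=\mathbb E_\theta[fR+V^\top\nabla f].\tag{2}$$
The left side is continuous in $\theta$.

iii) The variables $\rho_{K,\theta}=(|R|^2+\|V\|_F^2)/K$ are uniformly integrable in $K$ for each $\theta$, and $B=\sup_{K,\theta}\mathbb E_\theta\rho_{K,\theta}<\infty$.

**Assumption 2.** Distinct parameters give distinct laws. For each $\theta$ and each $a\ne0$, some $g\in\mathcal F$ has $a^\top\partial\mathbb E_\theta g\ne0$.

In (2), one may take $R$ to be the score and $V=0$. One may instead take $R=0$ and obtain $V$ from the sensitivity equations of the system. Neither a likelihood nor finite classical Fisher information is required; see Appendix A.

In all proofs except that of Theorem 6, $y_k$ is replaced by $S^{1/2}y_k$, so that $S=I$. The following covariance inequality is used repeatedly (Ibragimov, 1962). If $\xi$ depends on $\{x_k:k\le0\}$ and $\eta$ on $\{x_k:k\ge r\}$, then
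$$|\operatorname{Cov}_\theta(\xi,\eta)|\le4\alpha(r)\|\xi\|_\infty\|\eta\|_\infty.\tag{3}$$

### 2.2 Privacy-Preserving Information

For $g\in\mathcal F_\ell$, write $g_t=g(x_{t+1},\dots,x_{t+\ell})$ and $\mathsf Dg=\sum_t\nabla_0g_t$. Define
$$\mathcal Q_\theta(f)=\operatorname{Var}_\theta f+\sum_k\mathbb E_\theta[\nabla_kf^\top S^{-1}\nabla_kf],$$
$$\mathcal E_\theta(g)=\sum_{t\in\mathbb Z}\operatorname{Cov}_\theta(g_0,g_t)+\mathbb E_\theta[\mathsf Dg^\top S^{-1}\mathsf Dg].$$
The covariances are summable by (3). Also, $\nabla_k\sum_{t=0}^{K-\ell}g_t$ is a shift of $\mathsf Dg$ for all but $O(\ell)$ values of $k$. Hence
$$\lim_{K\to\infty}\frac1K\mathcal Q_\theta\Big(\sum_{t=0}^{K-\ell}g_t\Big)=\mathcal E_\theta(g).\tag{4}$$

**Definition 2.** The privacy-preserving information matrix and information rate are defined by
$$a^\top\mathcal{PI}_K(\theta)a=\sup_{f\in\mathcal F_K}\{2a^\top\partial\mathbb E_\theta f-\mathcal Q_\theta(f)\},\tag{5}$$
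$$a^\top\mathcal{PI}(\theta)a=\sup_{g\in\mathcal F}\{2a^\top\partial\mathbb E_\theta g-\mathcal E_\theta(g)\}.\tag{6}$$

Taking $f=1$ in (2) gives $\mathbb E_\theta R=0$. Thus, for $S=I$ and $|a|=1$, the Cauchy–Schwarz inequality and (4) give
$$(a^\top\partial\mathbb E_\theta f)^2\le BK\mathcal Q_\theta(f),\qquad(a^\top\partial\mathbb E_\theta g)^2\le B\mathcal E_\theta(g).\tag{7}$$
Each supremum is the squared dual norm of a functional that depends linearly on $a$, so it is a quadratic form in $a$. By (7), $\mathcal{PI}_K/K$ and $\mathcal{PI}$ are uniformly bounded. They are measurable in $\theta$ by Lemma B.1.

### 2.3 Problem Statement

The paper has three aims:

i) to find the growth rate of $\mathcal{PI}_K$ and decide when it is nonsingular;

ii) to bound the accuracy of all admissible mechanisms;

iii) to attain that bound with a mechanism that does not depend on the system.

## 3 Main Results

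### 3.1 Information Rate and Identifiability

The supremum (5) ranges over arbitrary functions of the trajectory, whereas (6) involves only sliding-window averages. The first theorem shows that this restriction loses nothing.

**Theorem 1.** *Under Assumption 1, $\mathcal{PI}_K(\theta)/K\to\mathcal{PI}(\theta)$ for every $\theta$. Under Assumption 2 as well, $\mathcal{PI}(\theta)>0$ for every privacy level $S>0$.*

*Proof.* Positivity follows by inserting a small multiple, of the appropriate sign, of the function in Assumption 2 into (6).

For the limit, fix $\theta$ and a unit vector $a$, and put $\Omega(f)=2a^\top\partial\mathbb E_\theta f-\mathcal Q_\theta(f)$. Taking $f=\sum_tg_t$ and using (4) gives $\liminf a^\top\mathcal{PI}_Ka/K\ge a^\top\mathcal{PI}a$. The reverse inequality takes two steps.

*Truncation.* Choose $f\in\mathcal F_K$ with mean zero and $\Omega(f)\ge\max\{0,a^\top\mathcal{PI}_Ka-1\}$. By (7), $\mathcal Q_\theta(f)\le4BK$. For $\gamma>0$, the event $A=\{|f|>\gamma\sqrt K\}$ therefore has probability at most $4B/\gamma^2$.

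Let $\bar f=\tau(f)$, where $\tau$ is smooth, equals the identity on $[-\gamma\sqrt K,\gamma\sqrt K]$, and satisfies $0\le\tau'\le1$ and $|\tau|\le2\gamma\sqrt K$. Since a variance is at most a second moment, (2) gives
$$\Omega(\bar f)\ge\mathbb E_\theta\big[(a^\top R)^2+|Va|^2-(\bar f-a^\top R)^2-|\nabla\bar f-Va|^2\big].$$
For the centered function $f$, the corresponding relation is an equality.

Outside $A$, truncation changes nothing. On $A$, it multiplies $f$ and $\nabla f$ by factors in $[0,1]$. Convexity gives $|\lambda v-w|^2\le|v-w|^2+|w|^2$ for $\lambda\in[0,1]$, and hence
$$\Omega(\bar f)\ge\Omega(f)-K\mathbb E_\theta[\rho_{K,\theta}1_A]\ge\Omega(f)-K\eta(\gamma).$$
By uniform integrability, $\eta(\gamma)$ can be chosen independently of $K$ and $f$, with $\eta(\gamma)\to0$ as $\gamma\to\infty$.

*Tiling.* Fix $r\ge1$, and put $P=K+r$ and $g=\bar f/P$. The sum $\sum_{t=0}^{NP-1}g_t$ is the average of $P$ shifts of $\sum_{i=0}^{N-1}\bar f_{iP}$. The terms of this last sum use disjoint windows, so their gradient energies add. Two windows whose indices differ by $i\ge1$ are at distance at least $r+i$.

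Convexity of $\mathcal Q_\theta$, together with (3) and (4), now gives
$$P\,\mathcal E_\theta(g)\le\mathcal Q_\theta(\bar f)+32\gamma^2K\sum_{k>r}\alpha(k).$$
Inserting $g$ into (6) yields
$$(K+r)\,a^\top\mathcal{PI}a\ge a^\top\mathcal{PI}_Ka-1-K\eta(\gamma)-32\gamma^2K\sum_{k>r}\alpha(k).$$
Divide by $K$, and let $K\to\infty$, then $r\to\infty$, then $\gamma\to\infty$. ∎

### 3.2 Privacy-Preserving CRLB

Estimators are not assumed to be unbiased. The bound is therefore averaged over a set of parameters, which may be arbitrarily small.

**Theorem 2.** *Under Assumptions 1 and 2, let $\hat\theta_K$ be any estimators based on any admissible mechanisms. For every $c\in\mathbb R^n$ and every open set $O\subset\Theta$,*
$$\liminf_{K\to\infty}\int_OK\,\mathbb E_\theta\big(c^\top(\hat\theta_K-\theta)\big)^2d\theta\ge\int_Oc^\top\mathcal{PI}(\theta)^{-1}c\,d\theta.\tag{8}$$

*Proof.* Fix $K$. Let $\psi$ be $c^\top\hat\theta_K$ clipped to the interval $c^\top\Theta$; this does not increase the error. Put $f=\mathbb E[\psi\mid X_K]$ and $v=\operatorname{Var}(\psi\mid X_K)$.

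We may assume that $f\in\mathcal F_K$. To see this, apply the mechanism to $Y_K+\epsilon\xi$, with $\xi$ standard Gaussian. The new mechanism satisfies (1) by joint convexity of $d_H^2$, and its conditional mean is smooth in $Y_K$ with bounded gradient. By (1), it is within $O(\epsilon)$ of the original mechanism in total variation, uniformly in the data. So (10) below passes to the limit $\epsilon\to0$.

Let $q,q'$ be the output densities at $(U,Y)$ and $(U,Y')$ with respect to a common dominating measure. Write
$$q'-q=2\sqrt q(\sqrt{q'}-\sqrt q)+(\sqrt{q'}-\sqrt q)^2$$
and integrate against $\psi-f(U,Y)$. This gives
$$|f(U,Y')-f(U,Y)|\le2d_H\sqrt{v(U,Y)}+2\|\psi\|_\infty d_H^2.$$
By (1), $|\nabla f|^2\le v$. With the bias $b(\theta)=\mathbb E_\theta f-c^\top\theta$, it follows that
$$\mathbb E_\theta(\psi-c^\top\theta)^2=b^2+\operatorname{Var}_\theta f+\mathbb E_\theta v\ge b^2+\mathcal Q_\theta(f).\tag{9}$$

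The remainder is a van Trees argument (cf. Gill and Levit, 1995). Let $a\in C_c^\infty(O;\mathbb R^n)$. Applying (5) with the vector $a(\theta)/K$ gives
$$K\mathcal Q_\theta(f)\ge2a^\top(c+\partial b)-a^\top\mathcal{PI}_Ka/K.$$
Integrate by parts and use $Kb^2-2b\operatorname{div}a\ge-(\operatorname{div}a)^2/K$ to obtain
$$\int_OK\,\mathbb E_\theta(\psi-c^\top\theta)^2d\theta\ge\int_O\Big[2c^\top a-\frac{a^\top\mathcal{PI}_Ka+(\operatorname{div}a)^2}{K}\Big]d\theta.\tag{10}$$
By Theorem 1 and dominated convergence, the right side tends to $\int_O(2c^\top a-a^\top\mathcal{PI}a)\,d\theta$. Let $a$ approach $(\mathcal{PI}+\eta I)^{-1}c$ in $L^2(O)$, and then let $\eta\downarrow0$. Monotone convergence gives (8). ∎

**Remark 2.** Inequality (10) holds at every finite horizon. Applied to small balls, (8) gives the local minimax bound at almost every $\theta$, and at every interior continuity point of $\mathcal{PI}$. The mechanisms in Theorem 2 may depend on the system, on $c$ and on $O$.

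### 3.3 A Universal Online Mechanism

Enumerate the functions $\cos(\omega^\top X_\ell)$ and $\sin(\omega^\top X_\ell)$, where $\ell\ge1$ and $\omega$ is a rational vector. Here $X_\ell$ is expressed in the coordinates $(u_k,S^{1/2}y_k)$. Let $\ell_i$ and $\omega_i$ belong to the $i$th function. Multiply that function by
$$w_i=\frac1{2i\,\ell_i(1+|\omega_i|^2)},$$
and call the result $\phi_i$. Its shifts are denoted by $\phi_{i,t}$.

Take $S=I$, and let $T_i$ be a sum of distinct shifts of $\phi_i$ whose windows lie in an interval of length $K$. Each measurement belongs to at most $\ell_i$ windows. Therefore $|\nabla_kT_i|\le w_i\sqrt{\ell_i}\,|\omega_i|$ and $\|\nabla^2T_i\|\le w_i\ell_i|\omega_i|^2$. Both bounds are at most $1/(2i)$, so
$$\sum_i|\nabla T_i|^2\le\frac K2,\qquad\sum_i\|\nabla^2T_i\|^2\le\frac12.\tag{11}$$

**Algorithm 1 (Universal mechanism).** For $j=1,2,\dots$, do the following.

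1. Collect the next $j$ samples, which form block $j$.
2. For $i\le j$, let $T_{j,i}$ be the sum of $\phi_{i,t}$ over all windows contained in block $j$. Put $T_j=\operatorname{col}\{T_{j,1},\dots,T_{j,j}\}$, and let $J_j$ be its Jacobian with respect to the measurements in the block.
3. Draw fresh independent noises $d_j\sim\mathcal N(0,\bar S_j^{-1})$ and $d_j'\sim\mathcal N(0,I_j)$. With $\epsilon_j=j^{-1/2}$, release
$$z_j=T_j+\sqrt{1+\epsilon_j}\,J_jd_j+\frac{1+\epsilon_j}{\sqrt{\epsilon_j}}\,d_j'.\tag{12}$$

The algorithm releases one real number per sample and needs no time horizon. Let $Z_K$ denote everything released up to time $K$.

**Theorem 3.** *Algorithm 1 satisfies $\mathcal I_{Z_K}(Y_K)\le\bar S_K$ for every $K$ and every data sequence. In particular, it is admissible.*

*Proof.* Given the data, the $z_j$ are independent and depend on disjoint blocks. The Fisher information matrix is thus block diagonal, and it suffices to treat one block. Drop the index $j$.

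The output is Gaussian with mean $T$ and covariance
$$\Sigma=(1+\epsilon)JJ^\top+\frac{(1+\epsilon)^2}{\epsilon}I.$$
Let a dot denote differentiation in a unit direction $h$ of the measurements. The Fisher information of a Gaussian family in that direction is
$$|\Sigma^{-1/2}Jh|^2+\tfrac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F^2.$$
We have $\|\Sigma^{-1/2}J\|^2\le1/(1+\epsilon)$ and $\|\Sigma^{-1/2}\|^2\le\epsilon/(1+\epsilon)^2$. Also, $\|\dot J\|_F^2\le1/2$ by (11). Since $\dot\Sigma=(1+\epsilon)(\dot JJ^\top+J\dot J^\top)$, the second term is at most
$$2(1+\epsilon)^2\|\Sigma^{-1/2}J\|^2\|\Sigma^{-1/2}\|^2\|\dot J\|_F^2\le\frac{\epsilon}{1+\epsilon}.$$
The first term is at most $1/(1+\epsilon)$, so the total is at most $1$. ∎

**Remark 3.** For any data and any vector $\beta$, the statistic $\beta^\top z_j$ is conditionally unbiased for $\beta^\top T_j$, with variance
$$(1+\epsilon_j)\,\beta^\top J_j\bar S_j^{-1}J_j^\top\beta+O(\sqrt j)\,|\beta|^2.$$
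The quantity $\beta^\top J_j\bar S_j^{-1}J_j^\top\beta$, typically of order $j$, is the CRLB for a mechanism that answers this query alone. Sharing the noise $d_j$ lets all queries approach their individual limits together.

### 3.4 Attainability for All Systems

**Theorem 4 (Universal attainability).** *Let $Z_K$ be the output of Algorithm 1. For every system satisfying Assumptions 1 and 2, there are estimators $\hat\theta_K(Z_K)$ such that*
$$\lim_{K\to\infty}K\,\mathbb E_\theta\big[(\hat\theta_K-\theta)(\hat\theta_K-\theta)^\top\big]=\mathcal{PI}(\theta)^{-1}\quad\text{for every }\theta\in\Theta.\tag{13}$$
*The scaled error matrices are bounded uniformly in $\theta$ and in large $K$. Consequently, these estimators give equality in (8) for all $c$ and $O$ simultaneously.*

*Proof.* Put $\phi^N=\operatorname{col}\{\phi_1,\dots,\phi_N\}$ and $\mu^N(\theta)=\mathbb E_\theta\phi^N$. Let $M_N(\theta)$ be the Jacobian of $\mu^N$, and define the symmetric matrix $\mathcal E^N(\theta)$ by $\beta^\top\mathcal E^N\beta=\mathcal E_\theta(\beta^\top\phi^N)$. Both matrices are continuous in $\theta$, by Assumption 1 and (3).

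Let $\hat\mu_{K,i}$ be the sum of the released values $z_{j,i}$, divided by the number of windows used in them. Lemma B.2 shows that, for each fixed $N$, the error $e=\hat\mu_K^N-\mu^N(\theta)$ satisfies
$$\sup_\theta\|K\,\mathbb E_\theta ee^\top-\mathcal E^N(\theta)\|\to0,\qquad\sup_\theta\mathbb E_\theta|e|^4=O(K^{-2}).\tag{14}$$
The rest of the proof uses the mechanism only through (14).

*Step 1: finitely many features.* Put $W_N=\mathcal E^N+I/N$ and $\Pi_N=M_N^\top W_N^{-1}M_N$. Then
$$a^\top\Pi_Na=\sup_{\beta\in\mathbb R^N}\big\{2a^\top\partial\mathbb E_\theta(\beta^\top\phi^N)-\mathcal E_\theta(\beta^\top\phi^N)-|\beta|^2/N\big\}.$$
By (6) and Lemma B.1, $\Pi_N(\theta)$ increases to $\mathcal{PI}(\theta)$.

*Step 2: a preliminary estimate.* There are $N_0$ and $\kappa>0$ such that
$$|\mu^{N_0}(\theta)-\mu^{N_0}(\theta')|\ge\kappa|\theta-\theta'|\quad\text{on }\Theta.\tag{15}$$
Suppose not. Then there are $\theta_N\ne\theta_N'$ with $|\mu^N(\theta_N)-\mu^N(\theta_N')|<|\theta_N-\theta_N'|/N$. Along a subsequence, $\theta_N\to\theta$, $\theta_N'\to\theta'$, and $(\theta_N-\theta_N')/|\theta_N-\theta_N'|\to a$.

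If $\theta\ne\theta'$, the two laws have the same finite-dimensional characteristic functions, contrary to Assumption 2. If $\theta=\theta'$, then $M_N(\theta)a=0$ for all $N$. Step 1 then gives $a^\top\mathcal{PI}(\theta)a=0$, contrary to Theorem 1.

By (15) and continuity, $M_{N_0}$ has full column rank throughout $\Theta$. Hence $\Pi_N^{-1}\le\Pi_{N_0}^{-1}$ is bounded on $\Theta$, uniformly in $N\ge N_0$. Let $\tilde\theta$ be a measurable minimizer of $|\hat\mu_K^{N_0}-\mu^{N_0}(\cdot)|$ over $\Theta$. For $N\ge N_0$, (15) gives $|\tilde\theta-\theta|\le2|e|/\kappa$.

*Step 3: one correction.* Put $\Gamma_N=\Pi_N^{-1}M_N^\top W_N^{-1}$ and
$$\hat\theta_K^N=\tilde\theta+\Gamma_N(\tilde\theta)\big(\hat\mu_K^N-\mu^N(\tilde\theta)\big).$$
Since $\Gamma_NM_N=I$,
$$\hat\theta_K^N-\theta-\Gamma_N(\theta)e=\big(\Gamma_N(\tilde\theta)-\Gamma_N(\theta)\big)e+\Gamma_N(\tilde\theta)\big[\mu^N(\theta)-\mu^N(\tilde\theta)-M_N(\tilde\theta)(\theta-\tilde\theta)\big].$$
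By uniform continuity, the right side has norm at most $|e|\,\varpi_N(|e|)$, where $\varpi_N$ is bounded and tends to $0$ at $0$. By (14) and the Cauchy–Schwarz inequality, its second moment is $o(1/K)$ uniformly in $\theta$. The scaled error matrix of $\hat\theta_K^N$ therefore converges, uniformly in $\theta$, to $\Sigma_N=\Gamma_N\mathcal E^N\Gamma_N^\top$.

We have $\Sigma_N\le\Gamma_NW_N\Gamma_N^\top=\Pi_N^{-1}$. Conversely, fix $\theta$ and $c$, and let $g=c^\top\Gamma_N(\theta)\phi^N$. Then $\partial\mathbb E_\theta g=c$ at this $\theta$. Taking $a=\mathcal{PI}^{-1}c$ in (6) gives $c^\top\Sigma_Nc=\mathcal E_\theta(g)\ge c^\top\mathcal{PI}^{-1}c$. Thus $\Sigma_N\to\mathcal{PI}^{-1}$ pointwise and boundedly.

*Step 4: letting $N$ grow.* Choose strictly increasing $K_N$ such that, for $K\ge K_N$, the scaled error matrix of $\hat\theta_K^N$ is uniformly within $1/N$ of $\Sigma_N$. Set $\hat\theta_K=\hat\theta_K^N$ for $K_N\le K<K_{N+1}$. This proves (13) and the uniform bound. Dominated convergence gives equality in (8). ∎

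**Remark 4.** The system enters only through the estimator, which is a post-processing of $Z_K$. Any number of analysts can therefore use one release, choose their models afterwards, and each attain the limit for a correctly specified model.

The constraint (1) can be strengthened at no asymptotic cost. Call a mechanism *Gaussian private* if, for all $U,Y,Y'$, testing $Y$ against $Y'$ from its output is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(|Y-Y'|_S,1)$. This is the metric form of Gaussian differential privacy (Dong et al., 2022).

Such a mechanism is admissible. Indeed, Blackwell's theorem and data processing give $d_H^2\le2-2e^{-r^2/8}\le r^2/4$, where $r=|Y-Y'|_S$. Hence Theorem 2 applies to it.

**Theorem 5.** *There are smooth maps $F_K$, depending only on $K$, $S$ and $p$, such that*
$$|F_K(U,Y)-F_K(U,Y')|\le|Y-Y'|_S$$
*and Theorem 4 holds for the output $Z_K=F_K(U_K,Y_K)+d$, with $d\sim\mathcal N(0,I)$. This mechanism is Gaussian private. Thus $\mathcal{PI}^{-1}$ is also the exact limit under Gaussian privacy, and it is again attained universally.*

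See Appendix B for the proof.

### 3.5 Explicit Formula for Linear Gaussian Systems

Consider
$$y_k=G_\theta(q)u_k+H_\theta(q)e_k,\tag{16}$$
where $q$ is the shift operator and $e$ is standard Gaussian white noise. The input is independent of $e$, and is zero-mean stationary Gaussian with a fixed rational spectrum $\Phi_u>0$. The transfer matrices have stable state-space realizations that are $C^1$ on $\Theta$. The noise spectrum $\Phi=H_\theta H_\theta^*$ is positive definite on the unit circle. A dot now denotes $a^\top\partial$.

**Theorem 6.** *System (16) satisfies Assumption 1, and*
$$a^\top\mathcal{PI}(\theta)a=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}\big[\dot G^*(\Phi+S^{-1})^{-1}\dot G\Phi_u\big]d\omega+\frac1{4\pi}\int_{-\pi}^{\pi}\operatorname{tr}[\Xi\dot\Phi]\,d\omega,\tag{17}$$
*where $\Xi(\omega)$ is the unique solution of*
$$\Phi\Xi\Phi+S^{-1}\Xi\Phi+\Phi\Xi S^{-1}=\dot\Phi.\tag{18}$$
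*Among admissible affine mechanisms with nonsingular Gaussian noise, the largest Fisher information rate of $(U_K,z)$ is given by (17) with $S^{-1}\Xi S^{-1}$ added to the left side of (18). It is strictly smaller than (17) unless $\dot\Phi\equiv0$.*

See Appendix B for the proof.

**Remark 5.** The first term of (17) is the frequency-domain form of the static Gaussian bound of Ke et al. (2025). For $m=1$ and $S=s$, the second term and its affine counterpart are
$$\frac1{4\pi}\int\frac{\dot\Phi^2}{\Phi(\Phi+2/s)}\,d\omega\qquad\text{and}\qquad\frac1{4\pi}\int\frac{\dot\Phi^2}{(\Phi+1/s)^2}\,d\omega.$$
They have orders $s$ and $s^2$ as $s\to0$. The same two expressions describe the quantum and homodyne limits in Ng et al. (2016).

## 4 Examples

Both examples have standard Gaussian white noise $e$ and $S=s$, and are evaluated at $\theta=0$. They compare the accuracy attained with Algorithm 1 against the CRLB for the additive mechanism $z_k=y_k+d_k$, where $d_k\sim\mathcal N(0,1/s)$.

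### 4.1 A Linear Autoregression

Let $y_k=\theta y_{k-1}+e_k$. Then $\Phi=1$ and $\dot\Phi=2\cos\omega$. By Remark 5, the scaled variances are $1+2/s$ for Algorithm 1 and $(1+1/s)^2$ for the additive mechanism.

### 4.2 A Nonlinear Autoregression

Let $y_k=\theta\sin(\nu y_{k-1})+e_k$, with $\nu>0$ and $|\theta|\le1/(2\nu)$. At $\theta=0$ the measurements are independent and standard Gaussian, and the score is $R=\sum_{k=2}^Ky_k\sin(\nu y_{k-1})$.

For odd $j$, the Hermite component of $R$ of degree $j+1$ has squared norm $(K-1)e^{-\nu^2}\nu^{2j}/j!$. On components of degree $r$, the form $\mathcal Q_0$ multiplies squared norms by $1+r/s$. Conditioning on the additive output multiplies them by $(1+1/s)^{-r}$. Consequently,
$$\mathcal{PI}(0)=\sum_{j\text{ odd}}\frac{e^{-\nu^2}\nu^{2j}}{j!}\cdot\frac{s}{s+j+1},$$
whereas the additive mechanism has information rate
$$\frac{s}{1+s}\,e^{-\nu^2}\sinh\frac{s\nu^2}{1+s}.$$
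As $\nu$ grows, the optimal variance grows quadratically and the additive variance grows exponentially in $\nu^2$.

The table lists the limits of $K$ times the variance, computed from these formulas.

| System | No privacy | Algorithm 1 | Additive mechanism |
|---|---|---|---|
| Linear, $s=0.1$ | 1 | 21 | 121 |
| Linear, $s=0.01$ | 1 | 201 | 10201 |
| Nonlinear, $s=1$, $\nu=4$ | 2.0 | 34.1 | 11924 |

## 5 Conclusion

The exact limit of privacy-preserving identification for mixing dynamic systems is the inverse of the information rate (6). One online mechanism reaches this limit for every system in the class, using only the privacy level. Requiring Gaussian differential privacy changes neither the limit nor the existence of a universal mechanism.

The results concern mean squared error, stationary systems and a constant privacy level per sample. No convergence rate is proved for (13), and the mechanism of Theorem 5 is not computationally efficient. Nonstationary closed-loop systems remain open.

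## Appendix A. Systems Satisfying Assumption 1

**Sensitivity equations.** Suppose that $y_k(\theta)$ is a time-invariant function of stationary inputs and noises whose law does not depend on $\theta$. Suppose also that its difference quotients converge in $L^2$ to a derivative that is $L^2$-continuous in $\theta$.

The chain rule gives (2) with $R=0$ and $V=\mathbb E[\partial Y_K/\partial\theta\mid X_K]$. The variable $\rho_{K,\theta}$ is bounded by a conditional expectation of an average of identically distributed integrable variables. Hence Assumption 1 iii) holds. Two cases follow.

- Let $y_k=F(\theta,u_k)+w_k$, where $F$ is $C^1$ in $\theta$, $\sup_\theta\|\partial F(\theta,u_0)\|$ is square integrable, and $(u,w)$ satisfies the mixing condition. The noise may be discrete or have no moments.
- Let $\xi_{k+1}=A(\theta,\xi_k,u_k)+e_k$ and $y_k=C(\theta,\xi_k,u_k)+w_k$, where $u,e,w$ are independent i.i.d. sequences. Assume that $A$ is bounded, that $A$ and $C$ have bounded continuous derivatives in $(\theta,\xi)$, that $\sup\|\partial A/\partial\xi\|<1$, and that $e_k$ has a positive continuous density. The sensitivity recursion is a contraction with bounded forcing. The state satisfies Doeblin's condition uniformly in $\theta$, so $\alpha(r)$ decays geometrically. This includes the system of Section 4.2.

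**Likelihoods.** If the law of $X_K$ is continuously differentiable in quadratic mean, then (2) holds with $R$ equal to the score and $V=0$. In regular Markov models, $R$ is an initial term plus a sum of stationary ergodic martingale differences. If their variances are bounded on $\Theta$, Assumption 1 iii) follows from the martingale central limit theorem and convergence of second moments.

## Appendix B. Supplementary Proofs

**Lemma B.1.** *For each $\theta$ and $f\in\mathcal F_\ell$, there are finite linear combinations $f^{(j)}$ of the $\phi_i$ with $\ell_i=\ell$ such that $\mathcal Q_\theta(f^{(j)}-f)\to0$ and $\mathcal E_\theta(f^{(j)}-f)\to0$. The suprema (5) and (6) can therefore be restricted to linear combinations of the $\phi_i$, and they are lower semicontinuous in $\theta$.*

*Proof.* Suppose that functions in $\mathcal F_\ell$ and their gradients are uniformly bounded and converge in probability. By (3) and dominated convergence, they converge in both seminorms. It thus suffices to make four successive approximations of this kind.

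1. Cut off and mollify $f$ in $Y$. The functions $f(U,\cdot)$ then have a common compact support and uniformly bounded second derivatives.
2. By the Arzelà–Ascoli theorem, these functions form a totally bounded subset of $C^1$. Approximate $f$ by finite sums $\sum_r1_{A_r}(U)h_r(Y)$, with $A_r$ Borel and $h_r\in C_c^\infty$.
3. Approximate each indicator, boundedly and in probability, by functions in $C_c^\infty$.
4. Periodize the resulting $C_c^\infty$ function with period $2\pi$ times a large integer. Its Fejér means have rational frequencies and converge in $C^1$.

By (7), the derivatives $\partial\mathbb E_\theta f^{(j)}$ converge as well. For a fixed trigonometric polynomial, the objectives in (5) and (6) are continuous in $\theta$, by Assumption 1 and (3). ∎

**Lemma B.2.** *Under Assumption 1, Algorithm 1 satisfies (14) for every fixed $N$.*

*Proof.* All constants below may depend on $N$, but not on $\theta$. At time $K$, at most $\sqrt{2K}$ blocks are complete. For $i\le N$, the number of windows used is therefore $n_i=K-O(\sqrt K)$. Write $e=e'+e''$, where $e_i'$ is the centered average of $\phi_{i,t}$ over these windows and $e''$ is the privacy noise.

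By (3), omitting $O(\sqrt K)$ windows changes the covariance of two sums by $O(\sqrt K)$. Hence $K\mathbb E_\theta e_i'e_{i'}'$ converges uniformly to $\sum_t\operatorname{Cov}_\theta(\phi_{i,0},\phi_{i',t})$.

For the fourth moment, order four window indices and call their successive gaps $r_1,r_2,r_3$. Put $\bar\alpha(r)=\alpha(r-\ell_i+1)$ for $r\ge\ell_i$, and $\bar\alpha(r)=1$ otherwise. Splitting the product at the largest gap and applying (3) bounds its expectation by a constant times
$$\bar\alpha(\max\{r_1,r_2,r_3\})+\bar\alpha(r_1)\bar\alpha(r_3).$$
Summation gives $O\big(K\sum_{r\le K}(r+1)^2\bar\alpha(r)+K^2\big)=O(K^2)$. Thus $\mathbb E_\theta|e'|^4=O(K^{-2})$.

Given the data, $e''$ is centered Gaussian, so it is uncorrelated with $e'$. Its conditional covariance has entries
$$\frac1{n_in_{i'}}\sum_j\big[(1+\epsilon_j)(J_jJ_j^\top)_{ii'}+O(\sqrt j)\big],$$
where the sum runs over completed blocks with $j\ge\max\{i,i'\}$. The entry $(J_jJ_j^\top)_{ii'}$ is $O(j)$ for all data, and its mean is $j\,\mathbb E_\theta[\mathsf D\phi_i^\top\mathsf D\phi_{i'}]+O(1)$. Since $\sum_j\sqrt j=O(K^{3/4})$,
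$$K\mathbb E_\theta e_i''e_{i'}''=\mathbb E_\theta[\mathsf D\phi_i^\top\mathsf D\phi_{i'}]+O(K^{-1/4}).$$
The conditional covariance is $O(1/K)$ for all data, so $\mathbb E_\theta|e''|^4=O(K^{-2})$. Adding the two contributions proves (14). ∎

**Proof of Theorem 5.** Fix $N\ge2$ and put $\delta=1/N$. Let $T\in\mathbb R^N$ have entries $K^{-1}\sum_{t=0}^{K-\ell_i}\phi_{i,t}$. Let $J$ be its Jacobian in $Y_K$, and put $C=KJJ^\top$. By (11), the pair $v=(T,C)$ lies in the compact convex set
$$\mathcal X=\{(T,C):|T|\le1,\ C\ge0,\ \operatorname{tr}C\le1\}.$$
Use the Frobenius norm on the second component. Let a dot denote differentiation in a unit direction $h$ of $Y_K$. Then (11) gives $K|\dot T|^2\le1/2$ and $\|\dot C\|_F\le2K\|J\|_F\|\dot J\|_F\le K^{-1/2}$. Hence $K|\dot v|^2\le2$.

*Construction.* Choose finitely many matrices $C_\nu\ge0$ and smooth functions $\chi_\nu$ supported in $\{\|C-C_\nu\|<\delta\}$, with $\sum_\nu\chi_\nu^2=1$ on a neighborhood of $\{C\ge0,\operatorname{tr}C\le1\}$. The matrix $A(C)=\sum_\nu\chi_\nu(C)^2(C_\nu+2\delta I)^{-1}$ satisfies
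$$(C+3\delta I)^{-1}\le A(C)\le(C+\delta I)^{-1}.\tag{19}$$
Let $\xi_{\nu,i}$ be the columns of $(C_\nu+2\delta I)^{-1/2}$. Identifying $\mathbb C$ with $\mathbb R^2$, define the map
$$\Psi(v)=\Big(\frac{\sqrt\delta}{2}\,v,\ \Big\{\frac{\sqrt{1-\delta}}{\lambda}\,\chi_\nu(C)\,e^{\mathrm i\lambda\xi_{\nu,i}^\top T}\Big\}_{\nu,i}\Big),$$
whose oscillating coordinates are Nash spirals. Changes of amplitude and of phase are orthogonal, so
$$|\dot\Psi|^2=\frac\delta4|\dot v|^2+(1-\delta)\dot T^\top A(C)\dot T+\frac{(1-\delta)N}{\lambda^2}\sum_\nu\dot\chi_\nu^2.\tag{20}$$
Choose $\lambda$, depending only on $N$, so that the last term is at most $\frac\delta4\|\dot C\|_F^2$. By (19),
$$K|\dot\Psi|^2\le\delta+(1-\delta)Kh^\top J^\top(KJJ^\top+\delta I)^{-1}Jh\le1.$$
Thus $F_K=\sqrt K\,\Psi(v)$ is $1$-Lipschitz in $Y_K$, and $Z_K=F_K+d$ is Gaussian private.

*Decoding.* Multiply the first block of $Z_K$ by $2/\sqrt{\delta K}$ and project it onto $\mathcal X$. The result $\tilde v$ satisfies $|\tilde v-v|\le2|d|/\sqrt{\delta K}$. The Jacobian $\Psi'$ has singular values at least $\sqrt\delta/2$, so its pseudo-inverse $\Psi'^{+}$ is smooth. Put
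$$\hat v=\tilde v+\Psi'(\tilde v)^+\big(Z_K/\sqrt K-\Psi(\tilde v)\big).$$
Taylor's theorem on $\mathcal X$ gives
$$\hat v=v+K^{-1/2}\Psi'(v)^+d+\varrho,\qquad|\varrho|\le c_N|d|^2/K,$$
where $c_N$ depends only on $N$.

The identity (20) holds for all increments of $(T,C)$ and contains no cross terms between them. The $T$-component of $\Psi'(v)^+d$ therefore has conditional covariance
$$\Lambda=\big(\tfrac\delta4I+(1-\delta)A(C)\big)^{-1}.$$
By (19) and $\|C+\delta I\|\le2$, we have $C\le\Lambda\le(C+3\delta I)/(1-\delta)$. Hence $\|\Lambda-C\|=O(1/N)$.

Now let $N$ tend to infinity with $K$, so slowly that $(\mathbb E|\varrho|^4)^{1/4}\le K^{-3/4}$ for all data and all large $K$. This choice does not involve the system.

Take the $T$-component of $\hat v$ as $\hat\mu_K$. On any fixed set of coordinates, $T$ has bias $O(1/K)$ and is handled exactly like $e'$ in Lemma B.2. Moreover, $\mathbb E_\theta C_{ii'}=\mathbb E_\theta[\mathsf D\phi_i^\top\mathsf D\phi_{i'}]+O(1/K)$. So (14) holds, and the proof of Theorem 4 applies. ∎

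**Proof of Theorem 6.** The spectrum of $x$ is
$$\Phi_x=L\operatorname{diag}\{\Phi_u,\Phi\}L^*,\qquad L=\begin{bmatrix}I&0\\G&I\end{bmatrix}.$$
Uniformly in $\theta$, we have $\Phi_x\ge\kappa I$ for some $\kappa>0$, and the autocovariances $C_k$ decay geometrically. The correlation between linear combinations of $\{x_k:k\le0\}$ and of $\{x_k:k\ge r\}$ is at most $\kappa^{-1}\sum_{k\ge r}\|C_k\|$. For Gaussian processes, this maximal linear correlation bounds $\alpha(r)$ (Kolmogorov and Rozanov, 1960). The rest of Assumption 1 follows from Appendix A.

*Finite horizon.* Let $\Sigma$ be the covariance of $X_K$. Put $N_\circ=\operatorname{diag}\{0,S^{-1}\}$ and $\bar N=I_K\otimes N_\circ$. The operator
$$\mathcal L(A)=\Sigma A\Sigma+\bar NA\Sigma+\Sigma A\bar N$$
preserves symmetric matrices. It is self-adjoint and bounded below by $\kappa^2$ in the Frobenius inner product. Let $A_K=\mathcal L^{-1}(\dot\Sigma)$ and $f_*=\frac12X_K^\top A_KX_K$.

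For a trigonometric polynomial $f$, let $\nabla_X^2f$ be its Hessian in all of $X_K$. Gaussian integration by parts shows that the bilinear form of $\mathcal Q_\theta$ satisfies
$$\mathcal Q_\theta(f,f_*)=\tfrac12\operatorname{tr}\big(\mathcal L(A_K)\,\mathbb E_\theta\nabla_X^2f\big)=\tfrac12\operatorname{tr}\big(\dot\Sigma\,\mathbb E_\theta\nabla_X^2f\big)=a^\top\partial\mathbb E_\theta f.$$
By truncation and Lemma B.1, $f_*$ is a $\mathcal Q_\theta$-limit of such polynomials. Therefore
$$a^\top\mathcal{PI}_Ka=\mathcal Q_\theta(f_*)=\tfrac12\operatorname{tr}(A_K\dot\Sigma).$$

*The limit.* Let $A(\omega)$ solve $\Phi_xA\Phi_x+N_\circ A\Phi_x+\Phi_xAN_\circ=\dot\Phi_x$. This operator is also bounded below by $\kappa^2$, so $A$ is Hermitian and smooth in $\omega$.

Write $\mathcal T_K(\cdot)$ for the block Toeplitz matrix of a symbol. For smooth symbols $F$ and $F'$, the difference $\mathcal T_K(F)\mathcal T_K(F')-\mathcal T_K(FF')$ has bounded Frobenius norm. Hence $\|\mathcal L(\mathcal T_K(A))-\dot\Sigma\|_F=O(1)$, and so $\|A_K-\mathcal T_K(A)\|_F=O(1)$. Since $\|\dot\Sigma\|_F=O(\sqrt K)$, Theorem 1 gives
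$$a^\top\mathcal{PI}a=\frac1{4\pi}\int\operatorname{tr}(A\dot\Phi_x)\,d\omega.$$

To evaluate this integral, note that $L^{-1}N_\circ L^{-*}=N_\circ$ and
$$L^{-1}\dot\Phi_xL^{-*}=\begin{bmatrix}0&\Phi_u\dot G^*\\\dot G\Phi_u&\dot\Phi\end{bmatrix}.$$
The equation for $L^*AL$ then separates into blocks. Its $(1,1)$ block is zero, its $(2,1)$ block is $(\Phi+S^{-1})^{-1}\dot G$, and its $(2,2)$ block solves (18). This proves (17).

*Affine mechanisms.* Let $z=MY_K+b+d$, with $d\sim\mathcal N(0,\Sigma_d)$ and $\Sigma_d>0$. Admissibility means $M^\top\Sigma_d^{-1}M\le\bar S_K$, or equivalently $M\bar S_K^{-1}M^\top\le\Sigma_d$. So $z$ can be simulated from $Y_K+\mathcal N(0,\bar S_K^{-1})$, which is therefore the most informative affine Gaussian mechanism.

The Fisher information rate of this mechanism follows from the calculation above, with $N_\circ=0$ and with $\Phi+S^{-1}$ in place of $\Phi$. This leaves the first term of (17) unchanged and adds the positive definite operator $\Xi\mapsto S^{-1}\Xi S^{-1}$ to the left side of (18). The second integrand therefore decreases strictly wherever $\dot\Phi\ne0$. ∎
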